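# Error-Driven AP-Loss Optimization without Separability: Exact and Optimal Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-driven algorithm of Chen et al. for the Average-Precision loss (AP-loss) is known to stop after finitely many steps when a linear model separates the training data. This paper removes the separability condition. We compare the accumulated interpolated AP-loss with that of the best linear model at margin $\gamma$, and determine the ratio between the two. Let $R$ bound the feature differences and put $\rho=1+R/\gamma$. The uninterpolated update of Chen et al. has an unbounded ratio. The ratio of their interpolated update is exactly the root $r>1$ of $r=\rho(1+\ln r)$. We then give a new error-driven update with ratio $\rho$, for any number of boxes and any class imbalance. No deterministic learner with a linear model has a ratio below $\lfloor\rho\rfloor$. Finite convergence on separable data follows as a special case, with a step bound that does not involve the number of negatives.

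## 1 Introduction

A one-stage object detector scores a very large number of boxes, few of which contain an object. Chen et al. [1] handle this imbalance by training the detector to rank the boxes under the AP-loss, using a perceptron-like update in place of a gradient. Their main theorem [1, Proposition 1] says that the update stops after finitely many steps if the model is linear and the data are linearly separable. With at most $M$ boxes per sample, their proof gives $M^4R^2/\gamma^2$ steps.

A single wrong annotation can destroy separability. We would like a theorem that survives this: whenever some linear model has a small AP-loss at margin $\gamma$, the algorithm should have a small AP-loss too. The factor between the two should not grow with the number of boxes.

### 1.1 Existing handling of inseparable data

Three kinds of guarantee are relevant.

1. Chen et al. [1, Appendix A3] analyze a modified update. Their online bound involves a surrogate that depends on the algorithm's own rankings. Their offline bound is governed by the worst positive box of the comparator.
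2. Chaudhuri and Tewari [2] bound the accumulated AP-loss by their SLAM surrogate, which charges each positive for its worst negative. Their second algorithm has loss $O(R^2/\gamma^2)$ on separable data, which they prove optimal.
3. In binary classification, the perceptron's hinge-loss bound [3], [4] implies a factor $1+R/\gamma$ against the comparator's number of margin errors.

The third statement is the kind we seek. The SLAM bound and the offline bound do not provide it, since two wrong labels per sample can make both uninformative (Section 4).

### 1.2 Contributions of this work

Our main object is the interpolated AP, which [1] uses in training and which detection benchmarks report.

- We propose a *layered* error-driven update and prove that it has ratio $\rho=1+R/\gamma$ on arbitrary data. To our knowledge, this is the first efficient AP-loss algorithm with a proven ratio independent of the number of boxes.
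- We show that this ratio is optimal among deterministic linear learners, exactly so when $R/\gamma$ is an integer.
- We find the exact ratio, asymptotically $\rho\ln\rho$, of the interpolated update of [1]. We also show that without interpolation the ratio is unbounded.
- We extend the upper bounds to momentum, to the piecewise step function of [1], and to the uninterpolated AP-loss.

## 2 Related Work

**AP as a loss:** AP has been optimized through structured hinge losses [5] and through error-driven updates [1], [6]. No convex function of the scores is a calibrated surrogate for it [7]. The convex function in our analysis belongs to the ordered weighted pairwise family of Usunier et al. [8]. What we add is a choice of weights, and an update, that tie this family to the interpolated AP without losing any constant.

**Perceptron learning algorithm:** Our upper bounds follow Novikoff's scheme [9] and its hinge-loss extension [3], [4]. Ranking versions with surrogate bounds exist for AP and NDCG [2], precision at $k$ [10] and AUC [11]. Of these, [2] is closest to our work. Our surrogate never exceeds SLAM and, unlike SLAM, is at most $\rho$ times the comparator's AP-loss at margin $\gamma$.

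**Limits of linear learners:** In classification, a factor of order $R/\gamma$ is unavoidable for convex surrogate minimization [12]. Our simplex adversary is an instance of the dual Helly argument against proper learners, described in [13]. That paper also shows that randomized proper learners can avoid such factors for classes of finite Littlestone dimension. Our lower bounds concern deterministic learners only.

## 3 Method

### 3.1 Ranking Task and AP-Loss

#### 3.1.1 Ranking Task

A *sample* is an image or a mini-batch. It has $p\ge1$ positive boxes with features $f_i^+$ and $n\ge1$ negative boxes with features $f_j^-$, all in a real inner product space. We write $z_{ij}=f_i^+-f_j^-$ and assume $\|z_{ij}\|\le R$. The weight vector $\theta$ assigns scores $s_i^+=\langle\theta,f_i^+\rangle$ and $s_j^-=\langle\theta,f_j^-\rangle$.

At step $t$, a *linear learner* chooses $\theta_t$ from the earlier samples and then receives sample $t$. The samples are arbitrary. They may repeat, vary in size and depend on $\theta_t$. A subscript $t$ refers to sample $t$.

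#### 3.1.2 AP-Loss

For nonnegative integers $a_1,\dots,a_p$ with sorted values $a_{(1)}\le\dots\le a_{(p)}$, define

$$F_{AP}(a)=\frac1p\sum_{i=1}^p\frac{a_{(i)}}{i+a_{(i)}},\qquad F(a)=\frac1p\sum_{i=1}^p\min_{k\ge i}\frac{a_{(k)}}{k+a_{(k)}}.$$

If $a_i$ negatives precede positive $i$, these are one minus the AP and one minus the interpolated AP. Fix $0<\gamma\le R$. For weights $\theta$ and a unit vector $u$, put

$$n_i=|\{j:\langle\theta,z_{ij}\rangle\le0\}|,\qquad m_i=|\{j:\langle u,z_{ij}\rangle<\gamma\}|.$$

A tie thus counts against the positive, in line with the convention $H(0)=1$ for the Heaviside function in [1]. The learner's loss and the comparator's margin loss are

$$\mathcal L(\theta)=F(n_1,\dots,n_p),\qquad \mathcal L^\gamma(u)=F(m_1,\dots,m_p).$$

The losses $\mathcal L_{AP}$ and $\mathcal L^\gamma_{AP}$ are defined likewise from $F_{AP}$. Throughout,

$$K=\sum_{t=1}^T\mathcal L_t^\gamma(u),\qquad \rho=1+R/\gamma,\qquad B(A,b)=A+b\sqrt A+b^2 .$$

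We have $K=0$ exactly when $u$ separates all $T$ samples with margin $\gamma$.

The *ratio* of a learner is the infimum of those $c$ for which $\sum_{t\le T}\mathcal L_t(\theta_t)\le cK+o(T)$ holds for all sequences and all unit $u$. The $o(T)$ term may depend on $R$, $\gamma$, the dimension and a bound on the sample sizes.

### 3.2 Optimization Algorithm

#### 3.2.1 Error-Driven Update

Number the positives by decreasing score, and the negatives likewise, breaking ties within each class arbitrarily. Then $n_1\le\dots\le n_p$, and the negatives counted by $n_i$ are $1,\dots,n_i$. The interpolated error of positive $i$ is

$$w_i=\min_{k\ge i}\frac{n_k}{k+n_k}.$$

It is nondecreasing in $i$, and $\mathcal L(\theta)=\frac1p\sum_iw_i$. Every update we consider has the form

$$\theta_1=0,\qquad \theta_{t+1}=\theta_t+\eta\Delta_t,\qquad \Delta=\frac1p\sum_{i,j}L_{ij}z_{ij},\tag{1}$$

with any $\eta>0$ and weights $L_{ij}\ge0$. Chen et al. use two choices of weights:

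$$\textit{plain: }\ L_{ij}=\frac{\mathbf 1_{j\le n_i}}{i+n_i},\qquad\qquad \textit{interpolated: }\ L_{ij}=\frac{w_i\mathbf 1_{j\le n_i}}{n_i},$$

where $0/0=0$. Their convergence theorem concerns the plain weights, without the factor $1/p$. The interpolated update is their Algorithm 1 with the Heaviside step.

#### 3.2.2 Layered Update

We keep the error $w_i$ of each positive and change how it is shared among the negatives. Let $y_j=j/(p+j)$. Negative $j$ receives the part of the interval $[0,w_i]$ that lies in the layer $[y_{j-1},y_j]$:

$$\textit{layered: }\ L_{ij}=\min(w_i,y_j)-\min(w_i,y_{j-1}).\tag{2}$$

Since $w_i\le w_p\le y_n$, we still have $\sum_jL_{ij}=w_i$. In particular, a perfect ranking causes no update.

The layers cap the influence of any small group of negatives. Some weight may fall on correctly ordered pairs, but Lemma 2 shows that the essential inequality $\langle\theta,\Delta\rangle\le0$ still holds.

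### 3.3 Analyses

#### 3.3.1 Convergence

Our main result needs no separability.

**Proposition 1.** *For every sequence of samples, every $T$, every unit vector $u$ and every $\gamma\in(0,R]$, the layered update satisfies*

$$\sum_{t=1}^T\mathcal L_t(\theta_t)\le\rho K+\frac R\gamma\sqrt{\rho K}+\frac{R^2}{\gamma^2}.\tag{3}$$

*If $K=0$ and no sample has more than $p$ positives, then at most $p(p+1)R^2/\gamma^2$ steps have nonzero loss.*

The proof is in Appendix A1. The algorithm needs no knowledge of $\gamma$, $R$ or $K$.

The step bound also holds for the plain and interpolated updates, so it improves the $M^4R^2/\gamma^2$ of [1]. If each nonzero layered update is divided by its loss, the step bound becomes $R^2/\gamma^2$, the optimal order from [2].

Suppose the samples are i.i.d. and $\varepsilon=\mathbb E\,\mathcal L^\gamma(u)$. Taking expectations in (3) and applying Jensen's inequality shows that a uniformly chosen iterate has expected loss at most

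$$\rho\varepsilon+\frac R\gamma\sqrt{\frac{\rho\varepsilon}T}+\frac{R^2}{\gamma^2T}$$

on a fresh sample.

#### 3.3.2 Optimality

**Proposition 2.** *In dimension at least $\lfloor\rho\rfloor-1$, every deterministic linear learner has ratio at least $\lfloor\rho\rfloor$, whatever its running time.*

The proof is in Appendix A2. We next determine how far the updates of [1] are from this limit. The function $x/(1+\ln x)$ increases from $1$ to $\infty$ on $[1,\infty)$. Hence there is a unique $r>1$ with

$$r=\rho(1+\ln r),$$

and $r\sim\rho\ln\rho$ as $\rho\to\infty$.

**Proposition 3.**

*(a) The interpolated update satisfies $\sum_{t\le T}\mathcal L_t(\theta_t)\le B(rK,\,2R/\gamma)$ for every sequence and every unit $u$.*

*(b) If $\gamma<R$, its ratio is exactly $r$, already in dimension two.*

*(c) If $\gamma<R$ and $p\ge5$, the plain update has ratio at least $p^{1-1/\rho}/3$ on two-dimensional samples with at most $p$ positives. This remains true when both learner and comparator are measured by the uninterpolated loss.*

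Part (a) is proved in Appendix A3, and parts (b) and (c) in Appendix A4. Interpolation was adopted in [1] to stabilize training. Proposition 3 shows that it also makes the worst-case ratio independent of the number of boxes.

### 3.4 Details of Training Algorithm

#### 3.4.1 Piecewise Step Function and Momentum

In practice, [1] replaces the Heaviside function by $\varphi(x)=\min\{1,\max\{0,\frac12+\frac x{2\delta}\}\}$ with $\delta>0$. Their Algorithm 1 then computes

$$\tilde n_i=\sum_j\varphi(s_j^--s_i^+),\qquad \tilde p_i=1+\sum_{k\ne i}\varphi(s_k^+-s_i^+),$$

$$\tilde w_i=\min_{k\ge i}\frac{\tilde n_k}{\tilde p_k+\tilde n_k},\qquad L_{ij}=\frac{\tilde w_i\,\varphi(s_j^--s_i^+)}{\tilde n_i}.\tag{4}$$

Momentum $\beta\in[0,1)$ adds $\beta(\theta_t-\theta_{t-1})$ to the step in (1), with $\theta_0=\theta_1$. Put

$$D^2=\frac{1+\beta}{1-\beta}R^2+\frac{2(1-\beta)\delta}\eta .$$

**Proposition 4.** *With weights (4) and momentum $\beta$, we have $\sum_{t\le T}\mathcal L_t(\theta_t)\le4B(2rK,\,2D/\gamma)$ for every sequence and every unit $u$.*

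The proof is in Appendix A3.

#### 3.4.2 Uninterpolated AP

To target $\mathcal L_{AP}$, multiply each nonzero layered update by $\mathcal L_{AP}(\theta)/\mathcal L(\theta)$. Let $h_p=\sum_{i\le p}1/i$.

**Proposition 5.** *Consider samples with at most $p$ positives.*

*(a) The rescaled update satisfies $\sum_{t\le T}\mathcal L_{AP,t}(\theta_t)\le B(\rho h_pK,\,R/\gamma)$, and $K\le\sum_{t\le T}\mathcal L^\gamma_{AP,t}(u)$.*

*(b) Let $\rho,p\to\infty$ with $\ln\ln p=o(\rho^2)$. In sufficiently high dimension, every deterministic linear learner has ratio at least $(1-o(1))\rho\ln p$ for the uninterpolated loss.*

The rescaled update is therefore asymptotically optimal in this range, including the constant. The proof is in Appendix A5.

#### 3.4.3 Complexity

Let $Q(x)=\frac1p\sum_i\min(w_i,x)$. The layered update backpropagates the gradient $-w_i/p$ to the score $s_i^+$, and $Q(y_j)-Q(y_{j-1})$ to the score $s_j^-$. After sorting the scores, one backward scan gives all the $w_i$. Merging the sorted lists $(w_i)$ and $(y_j)$ then gives all the $Q(y_j)$. The score gradients cost $O((p+n)\log(p+n))$ time and $O(p+n)$ memory.

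## 4 Comparison of Guarantees

The table collects the ratios for the interpolated AP-loss when $\gamma<R$.

| Learner | Ratio |
|---|---|
| Plain update [1] | at least $p^{1-1/\rho}/3$ |
| Interpolated update [1] | exactly $r\sim\rho\ln\rho$ |
| Layered update | at most $\rho$ |
| Any deterministic linear learner | at least $\lfloor\rho\rfloor$ |

To compare with earlier bounds, take $n\ge p\ge2$. Give all positives the same unit feature $u$ and all negatives the feature $0$. Exchange the labels of one positive and one negative, and repeat this sample forever.

Every positive now ties with a negative under every linear model. So SLAM is at least $1$ per sample for every comparator, and the SLAM bound of [2] is trivial. One positive ties with $n-1$ negatives, which makes the offline bound of [1, Appendix A3.3] on the average loss at least $(2n-2)/(2n-1)$.

On the other hand, $R=\gamma=1$ and $\mathcal L^\gamma(u)\le2/p$. Proposition 1 bounds the average interpolated loss by $4/p+o(1)$. Proposition 5 bounds the average uninterpolated loss by $4h_p/p+o(1)$.

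## 5 Conclusion

We extended the convergence theorem for error-driven AP-loss optimization from separable to arbitrary data. Interpolation turns an unbounded ratio into one of order $\rho\ln\rho$. Sharing the error among the negatives in layers lowers it to $\rho$, which is optimal up to rounding for deterministic linear learners. The results are worst-case statements about linear models, and the lower bounds use adversarially chosen sequences. We have not tested the layered update on deep detectors.

## A1. Convergence Proof

### A1.1. Preliminary

For $a\ge0$ and real $0<q\le p$, cross-multiplication gives

$$\frac a{p+a}\le\frac a{q+a}\le\frac pq\cdot\frac a{p+a}.\tag{5}$$

It follows that

$$\frac1p\sum_iy_{a_i}\le F(a)\le F_{AP}(a)\le\frac{h_p}p\sum_iy_{a_i}.\tag{6}$$

The first inequality in (6) uses the left half of (5) and the monotonicity of $y_j$. The last uses the right half of (5) and Chebyshev's sum inequality, since $p/i$ decreases while $y_{a_{(i)}}$ is nondecreasing.

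For $A,b,S\ge0$ we also have

$$S\le A+b\sqrt S\ \Longrightarrow\ \sqrt S\le b+\sqrt A,\ \text{ and hence }\ S\le B(A,b).\tag{7}$$

For any update, write $W=\frac1p\sum_{i,j}L_{ij}$ for its total weight and put $S=\sum_{t\le T}W_t$. Then $\|\Delta_t\|\le RW_t$.

**Lemma 1.** *Run (1) with momentum $\beta\in[0,1)$. Suppose that $W_t\le1$ and $\langle\theta_t,\Delta_t\rangle\le\delta W_t$ for all $t$, where $\delta\ge0$. Then $\|\sum_{t\le T}\Delta_t\|\le D\sqrt S$. Here $D=R$ if $\beta=\delta=0$.*

*Proof.* Let $G_t=\sum_{s<t}\Delta_s$. Solving the recursion gives $\theta_t=\frac\eta{1-\beta}\sum_{s<t}(1-\beta^{t-s})\Delta_s$. Equivalently,

$$G_t=\frac{1-\beta}\eta\theta_t+\sum_{s<t}\beta^{t-s}\Delta_s .$$

Therefore

$$\|G_{T+1}\|^2=\sum_{t\le T}\big(2\langle G_t,\Delta_t\rangle+\|\Delta_t\|^2\big)\le\frac{2(1-\beta)\delta}\eta S+R^2\sum_{s,t\le T}\beta^{|t-s|}W_sW_t .$$

Since $W_sW_t\le(W_s+W_t)/2$, the last sum is at most $\frac{1+\beta}{1-\beta}S$. ∎

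**Lemma 2.** *The layered update satisfies $\langle\theta,\Delta\rangle\le0$.*

*Proof.* We have

$$p\langle\theta,\Delta\rangle=\int_{\mathbb R}\sum_{i,j}L_{ij}\big(\mathbf 1_{s_i^+\ge\tau}-\mathbf 1_{s_j^-\ge\tau}\big)\,d\tau,$$

so it suffices to show that the integrand is nonpositive. Let $k$ be the number of positives with score at least $\tau$. The case $k=0$ is clear.

For $k\ge1$, the negatives $1,\dots,n_k$ also have score at least $\tau$. Put $y=y_{n_k}$. By (2), $\sum_{j\le n_k}L_{ij}=\min(w_i,y)$. The integrand is therefore at most

$$\sum_{i\le k}w_i-\sum_{i\le p}\min(w_i,y).$$

If $w_k\le y$, this is nonpositive. If $w_k>y$, then $\min(w_i,y)=y$ for all $i>k$, and the expression is at most

$$k(w_k-y)-(p-k)y=kw_k-py\le\frac{kn_k}{k+n_k}-\frac{pn_k}{p+n_k}\le0 .\qquad∎$$

### A1.2. Bound of Accumulated Loss

For any vector $v$, let $\xi_{ij}=\max\{0,1-\langle v,z_{ij}\rangle\}$. Sort each row as $\xi_{i(1)}\ge\dots\ge\xi_{i(n)}$ and define the ordered weighted hinge loss

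$$\Phi(v)=\frac1p\sum_{i,j}(y_j-y_{j-1})\,\xi_{i(j)}.$$

It is at most $\frac1p\sum_i\max_j\xi_{ij}$, the SLAM surrogate for AP.

The layered weights satisfy $0\le L_{ij}\le y_j-y_{j-1}$, and these differences decrease in $j$. The rearrangement inequality thus gives

$$\langle v,\Delta\rangle\ge\frac1p\sum_{i,j}L_{ij}(1-\xi_{ij})\ge\mathcal L(\theta)-\Phi(v).\tag{8}$$

Take $v=u/\gamma$. Row $i$ then has exactly $m_i$ nonzero entries, each at most $\rho$. By (6),

$$\Phi(u/\gamma)\le\frac\rho p\sum_iy_{m_i}\le\rho\,\mathcal L^\gamma(u).\tag{9}$$

Now allow the weights at step $t$ to be multiplied by any $\lambda_t\ge0$ such that $W_t=\lambda_t\mathcal L_t(\theta_t)\le1$. Multiply (8) by $\lambda_t$, sum over $t$, and apply (9) and Lemmas 1 and 2. This gives

$$S\le\rho\sum_t\lambda_t\mathcal L_t^\gamma(u)+\frac R\gamma\sqrt S .$$

By (7),

$$\sum_t\lambda_t\mathcal L_t(\theta_t)\le B\Big(\rho\sum_t\lambda_t\mathcal L_t^\gamma(u),\ R/\gamma\Big).\tag{10}$$

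The choice $\lambda_t=1$ proves (3).

If the loss is nonzero, then $n_p\ge1$, so $\mathcal L(\theta)\ge w_p/p\ge\frac1{p(p+1)}$. Together with (3) for $K=0$, this gives the step bound and proves Proposition 1. ∎

**Remark 1.** Suppose $K=0$. Taking $\lambda_t=1/\mathcal L_t(\theta_t)$ on the steps with nonzero loss shows that the normalized update has at most $R^2/\gamma^2$ such steps. The plain and interpolated updates satisfy $\langle\theta,\Delta\rangle\le0$, $\langle u,\Delta\rangle\ge\gamma W$ and $\mathcal L(\theta)\le W\le1$. Lemma 1 gives $S\le R^2/\gamma^2$ for them, and hence the step bound of Proposition 1.

**Remark 2.** A nonzero start adds at most $2\|\theta_1\|\|G_{T+1}\|/\eta$ to the estimate of $\|G_{T+1}\|^2$ in Lemma 1. It therefore adds at most $2\|\theta_1\|/\eta$ to the lemma's conclusion. Momentum only changes $D$. Neither affects the upper bounds on the ratios, or finite convergence.

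## A2. Lower Bound for Linear Learners

Let $k=\lfloor\rho\rfloor\ge2$. Take a *regular simplex* $a_1,\dots,a_k\in\mathbb R^{k-1}$, that is, unit vectors with sum zero and pairwise inner products $-1/(k-1)$.

At step $t$, some index $c_t$ satisfies $\langle\theta_t,a_{c_t}\rangle\le0$. Present one positive at $Ra_{c_t}$ and one negative at $0$. The learner loses $1/2$ at every step.

Some index $c$ occurs at most $T/k$ times among $c_1,\dots,c_T$. On every other step, $u=-a_c$ has margin $R/(k-1)\ge\gamma$. Hence $K\le T/(2k)$, which proves Proposition 2. ∎

## A3. Upper Bound for the Interpolated Update

We prove Propositions 3(a) and 4 together. For the Heaviside step, set $\kappa=1$, $\delta=0$, $\tilde n_i=n_i$, $\tilde p_i=i$ and $\tilde w_i=w_i$. For the piecewise step, set $\kappa=1/2$. In both cases:

- $\kappa i\le\tilde p_i\le p$;
- the row sums $\sum_jL_{ij}=\tilde w_i$ are nondecreasing and at most $1$;
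- $L_{ij}>0$ implies $s_i^+-s_j^-\le\delta$, so Lemma 1 applies.

Let $J$ be a set of negatives, and let $a\le\min(|J|,\tilde n_i)$ be its contribution to $\tilde n_i$. By (5),

$$\sum_{j\in J}L_{ij}\le\frac a{\tilde p_i+\tilde n_i}\le\frac a{\tilde p_i+a}\le\frac p{\kappa i}\,y_{|J|}.\tag{11}$$

The update depends only on the row and column sums of $(L_{ij})$. To exploit this, define for a set $I$ of positives

$$E(I,J)=\frac1p\sum_{i,j}L_{ij}\big(\mathbf 1_{i\in I}+\mathbf 1_{j\in J}-1\big).$$

**Lemma 3.** *Let $x=|I|/p$ and $y=y_{|J|}$. For every $\alpha\in(0,1)$,*

$$E(I,J)\le\alpha W+\frac{xy}\kappa\ln\frac1\alpha .$$

*Proof.* The set $I$ enters $E$ only through the term $\frac1p\sum_{i\in I}\tilde w_i$. We may therefore assume that $I$ consists of the last $|I|$ indices.

Only pairs in $I\times J$ contribute positively to $E$. Put $\omega(t)=\tilde w_{\lceil pt\rceil}$ for $t\in(0,1]$. By (11) and $p/\lceil pt\rceil\le1/t$,

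$$E(I,J)\le\int_{1-x}^1\min\Big\{\omega(t),\frac y{\kappa t}\Big\}dt .$$

Substitute $t=1-x+x\zeta$ with $\zeta\in(0,1]$, and note that $t\ge\zeta$. Using the first entry of the minimum for $\zeta\le\alpha$ and the second for $\zeta>\alpha$, we get

$$E(I,J)\le\int_0^\alpha x\,\omega(1-x+x\zeta)\,d\zeta+\int_\alpha^1\frac{xy}{\kappa\zeta}\,d\zeta .$$

The first integrand is nondecreasing, and its integral over $(0,1]$ is at most $W$. Its integral over $(0,\alpha]$ is therefore at most $\alpha W$. ∎

Now put $a_i=\langle u,f_i^+\rangle-\gamma$ and $b_j=\langle u,f_j^-\rangle$. For a threshold $\tau$, let $I_\tau=\{i:a_i\le\tau\}$ and $J_\tau=\{j:b_j>\tau\}$. The identity $b-a=\int(\mathbf 1_{a\le\tau}+\mathbf 1_{b>\tau}-1)\,d\tau$ yields

$$\gamma W-\langle u,\Delta\rangle=\frac1p\sum_{i,j}L_{ij}(b_j-a_i)=\int_{\mathbb R}E(I_\tau,J_\tau)\,d\tau .$$

The integrand is nonpositive if either set is empty. Both sets are nonempty only when $\min_ia_i\le\tau<\max_jb_j$, and this interval has length at most $R+\gamma$.

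Every pair in $I_\tau\times J_\tau$ satisfies $\langle u,z_{ij}\rangle<\gamma$. Thus $m_i\ge|J_\tau|$ for $i\in I_\tau$, and (6) gives $\frac{|I_\tau|}py_{|J_\tau|}\le\mathcal L^\gamma(u)$. Applying Lemma 3 and dividing by $\gamma$, we obtain

$$W-\frac{\langle u,\Delta\rangle}\gamma\le\rho\Big(\alpha W+\frac{\mathcal L^\gamma(u)}\kappa\ln\frac1\alpha\Big).$$

Take $\alpha=1/r$, so that $1-\rho\alpha=\ln r/(1+\ln r)$. Summing over $t$ and using Lemma 1 gives

$$S\le\frac{rK}\kappa+\Big(1+\frac1{\ln r}\Big)\frac D\gamma\sqrt S .$$

Since $\rho\ge2>e/2$, we have $r>e$. By (7), $S\le B(rK/\kappa,\,2D/\gamma)$.

For the Heaviside step, $W=\mathcal L(\theta)$, which proves Proposition 3(a).

For the piecewise step, $\tilde n_k\ge n_i/2$ for all $k\ge i$. By (5),

$$\tilde w_i\ge\frac{y_{n_i}}2\ge\frac i{2p}\,w_i .$$

Both $i$ and $w_i$ are nondecreasing, so Chebyshev's sum inequality gives $W\ge\mathcal L(\theta)/4$. This proves Proposition 4. ∎

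## A4. Examples for the Plain and Interpolated Updates

**Lemma 4.** *Fix a strict ranking with nonzero loss, and let $L_{ij}$ be its plain or interpolated weights. Suppose real numbers $a_i^+,a_j^-$ satisfy*

$$|a_i^+-a_j^-|<R\ \text{ for all } i,j,\qquad \sum_{i,j}L_{ij}(a_i^+-a_j^-)=0 .$$

*Then there is a sequence of samples in $\mathbb R^2$ such that, at every step $t\ge2$, the boxes have these first coordinates and the algorithm produces this ranking.*

*Proof.* Let $c_i^+$ and $c_j^-$ be minus the positions of the boxes in the ranking. Both rules put weight only on misordered pairs, so

$$C=\frac1p\sum_{i,j}L_{ij}(c_j^--c_i^+)>0 .$$

For $\sigma=\pm1$, let $X_\sigma$ be the sample with features $(a_i^+,\sigma\epsilon c_i^+)$ and $(a_j^-,\sigma\epsilon c_j^-)$. At $\theta=(0,\sigma\eta\epsilon C/2)$, this sample is ranked as prescribed and $\Delta=(0,-\sigma\epsilon C)$. The next weight vector is therefore $-\theta$.

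Begin with a sample of one positive and one negative whose difference is $(0,\epsilon C)$. Its weight is $L_{11}=1/2$, so $\theta_2=(0,\eta\epsilon C/2)$. Then alternate $X_1,X_{-1},X_1,\dots$. For small $\epsilon>0$, all differences $z_{ij}$ have norm at most $R$. ∎

Omitting the factor $1/p$ from (1) only changes $C$. In both examples below, $u=(1,0)$, and the first sample adds $1/2$ to $K$.

**Proof of Proposition 3(b).** Take a ranking made of $n$ blocks, each consisting of one negative followed by $q$ positives. Then $p=nq$ and $n_i=\lceil i/q\rceil$. We have $n_k/(k+n_k)\ge1/(q+1)$, with equality at $k=p$. So every $w_i$ equals $1/(q+1)$, and so does the loss.

Fix $r'\in(1,r)$ and put $m=\lfloor n/r'\rfloor$. The share of the total weight carried by the first $m$ negatives is

$$\pi=\frac1n\sum_{k=1}^n\min\Big\{1,\frac mk\Big\}.$$

As $n\to\infty$, this tends to $(1+\ln r')/r'$, which exceeds $1/\rho$. Fix $n$ with $\pi>1/\rho$. Then $b=\gamma(1-\pi)/\pi$ lies in $[0,R)$.

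Give first coordinate $0$ to the positives, $b$ to the first $m$ negatives, and $-\gamma$ to the other negatives. Lemma 4 applies, because $\gamma(1-\pi)-b\pi=0$.

Every $m_i$ equals $m$, so $\mathcal L^\gamma(u)=m/(nq+m)$. The ratio is therefore at least $\frac{nq+m}{(q+1)m}$, which tends to $n/m\ge r'$ as $q\to\infty$. Letting $r'\to r$ matches part (a). ∎

**Proof of Proposition 3(c).** Rank a single negative above $p$ positives, so that $L_{i1}=1/(i+1)$. Let $m=\lfloor2(p+1)^{1/\rho}\rfloor$. Since $\rho>2$ and $p\ge5$, we have $m\le p$. The first $m$ positives carry the share

$$\pi=\frac{h_{m+1}-1}{h_{p+1}-1}\ge\frac{\ln((m+2)/2)}{\ln(p+1)}>\frac1\rho .$$

Again put $b=\gamma(1-\pi)/\pi\in[0,R)$. Give first coordinate $0$ to the negative, $-b$ to the first $m$ positives, and $\gamma$ to the other positives. Lemma 4 applies.

For the interpolated loss, $\mathcal L(\theta)=\frac1{p+1}$ and $\mathcal L^\gamma(u)=\frac m{p(p+1)}$. For the uninterpolated loss, $p\mathcal L_{AP}(\theta)$ is the sum of the $p$ numbers $1/(i+1)$, while $p\mathcal L_{AP}^\gamma(u)$ is the sum of the $m$ smallest of them. In both cases the ratio is at least $p/m\ge p^{1-1/\rho}/3$. ∎

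## A5. Uninterpolated AP-Loss

**Proof of Proposition 5(a).** By (6), the scaling factor $\lambda_t=\mathcal L_{AP,t}(\theta_t)/\mathcal L_t(\theta_t)$ is at most $h_p$. Set $\lambda_t=0$ when both losses vanish, and apply (10). The inequality for $K$ is $F\le F_{AP}$. ∎

**Proof of Proposition 5(b).** Fix an integer $g\ge2$. Let $\ell$ be the least integer with $g^\ell\ge gh_p$, so that $\ell=O(\ln\ln p)$. Round $p$ down to a multiple of $g\ell$. This keeps $g^\ell\ge gh_p$ and changes $\ln p$ by $o(1)$. Put

$$k=\Big\lfloor\frac{g-1}g\cdot\frac R\gamma\Big\rfloor,\qquad\mu=\frac1{k-1},\qquad\nu=\frac g{k-g},\qquad b=g(g-1)\nu .$$

In the stated limit, $k\to\infty$, $\nu\to0$ and $\ell b^2\to0$.

*Comparators.* In mutually orthogonal subspaces, take one regular simplex $a_1,\dots,a_k$ and, for each $c\le k$ and $l\le\ell$, a regular simplex $e_{c,l,1},\dots,e_{c,l,g}$. For $c\le k$ and $\sigma\in\{1,\dots,g\}^\ell$, define

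$$v_{c,\sigma}=-a_c-b\sum_{l\le\ell}e_{c,l,\sigma_l}.$$

All these vectors have norm $V=\sqrt{1+\ell b^2}$. The comparators are the unit vectors $v_{c,\sigma}/V$.

*Samples.* Given the learner's $\theta$, sort the numbers $\langle\theta,a_c\rangle$ as $t_1\le\dots\le t_k$. Let $c$ be the index in first place, and let $G$ be the set of the next $g$ indices. The numbers sum to zero, so $gt_1+(k-g)t_{g+1}\le0$. Hence

$$\langle\theta,a_{c'}+\nu a_c\rangle\le0\qquad\text{for all }c'\in G .$$

For each $l$, choose $\tau_l$ with $\langle\theta,e_{c,l,\tau_l}\rangle\le0$. Define

$$x_{c',l}=a_{c'}+\nu a_c+\frac1g\,e_{c,l,\tau_l}\qquad(c'\in G,\ l\le\ell).$$

These vectors have norm at most $Z=\sqrt{1+\nu^2+g^{-2}}$. Present one negative at $0$, and $p/(g\ell)$ positives at each point $Rx_{c',l}/Z$. No positive outscores the negative, so

$$p\,\mathcal L_{AP}(\theta)=h_{p+1}-1\ge\ln(p/2).\tag{12}$$

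*Margins.* Direct computation gives

$$\langle v_{c'',\sigma},x_{c',l}\rangle=\begin{cases}\mu+\nu\mu,&c''\notin\{c,c'\},\\[2pt] \mu-\nu+\dfrac b{g(g-1)}=\mu,&c''=c\ \text{ and }\ \sigma_l\ne\tau_l .\end{cases}$$

In both cases the margin after normalization is at least $R\mu/(ZV)$. We have $R\mu\ge\gamma g/(g-1)$ and $ZV\to\sqrt{1+g^{-2}}<g/(g-1)$. So this margin is at least $\gamma$ sufficiently far along the limit.

*Average loss of a comparator.* Suppose a fraction $\chi>0$ of the positives has margin at least $\gamma$ under $u$. Then

$$p\,\mathcal L_{AP}^\gamma(u)=\sum_{i=\chi p+1}^p\frac1{i+1}\le\frac{1-\chi}\chi .$$

In every case, including $\chi=0$, this quantity is at most $h_p$. Draw $(c'',\sigma)$ uniformly at random. There are three cases.

- If $c''\notin G\cup\{c\}$, the quantity is $0$.
- If $c''\in G$, then $\chi\ge1-1/g$, so it is at most $1/(g-1)$.
- If $c''=c$, then $\chi\ge X/\ell$, where $X=|\{l:\sigma_l\ne\tau_l\}|$ is binomial with parameters $\ell$ and $1-1/g$.

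In the third case, the event $X=0$ contributes at most $g^{-\ell}h_p\le1/g$ to the conditional expectation. The event $X\ge1$ contributes at most

$$2\,\mathbb E\,\frac{\ell-X}{X+1}\le\frac2{g-1},$$

by the identity $\binom\ell x\frac{\ell-x}{x+1}=\binom\ell{x+1}$. Altogether,

$$p\,\mathbb E\,\mathcal L_{AP}^\gamma(u)\le\frac1k\Big(\frac g{g-1}+\frac1g+\frac2{g-1}\Big)\le\frac{g+3}{k(g-1)}.\tag{13}$$

The distribution of comparators is the same at every step. So for each $T$, some comparator satisfies the bound (13) on average over the first $T$ steps. Comparing with (12), the ratio is at least

$$\frac{g-1}{g+3}\,k\ln\frac p2=(1-o(1))\,\frac{(g-1)^2}{g(g+3)}\,\rho\ln p .$$

Since $g$ is arbitrary, the claim follows. ∎
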